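\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{{\cal C}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cU}{{\cal U}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Parity-check bounds on lossy data compression with arbitrary gates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how much a lossy compressor for unbiased independent bits can gain,
under optimal encoding, when its parity checks are replaced by non-linear
gates. On any graph, the number of messages that any choice of gates
reproduces within $r$ errors is at most a count of local minima of the parity
system on the same graph. On the random graph, at fixed rate and for a large
enough number $K$ of inputs per gate, this bound is so sharp that even gates
tailored to the graph save on average only a bounded number of bit errors in
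the whole message, however long it is. For every $K\ge2$ and every rate below
one, we also prove that gates drawn from a fixed law, independently of the
random graph, cannot go asymptotically below the distortion which the cavity
method predicts for parity checks. They stay strictly above it unless they are
parity checks or their negations.
\end{abstract}

\maketitle

\emph{Introduction.} A constraint satisfaction problem in its unsatisfiable
phase can serve as a lossy compressor. The $M$ bits of a message select $M$
constraints on $N<M$ Boolean variables, a ground state is stored, and each
violated constraint gives one wrong bit at decoding. For unbiased independent
bits, the fraction $D$ of wrong bits at rate $1/\alpha=N/M$ obeys Shannon's
bound~\cite{shannon} $D\ge p$. Here $p<1/2$ is defined by
\begin{equation}
 h(p)=(1-1/\alpha)\ln2,\qquad h(p)=-p\ln p-(1-p)\ln(1-p).
 \label{eq:shannon}
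\end{equation}

The simplest constraints are parity checks on $K$ random
variables~\cite{my}. Their distortion has been computed by the non-rigorous
cavity method~\cite{mrz,cm}, and second moment estimates show that it
approaches $p$ at large $K$~\cite{mw}. Ciliberti, M\'ezard and
Zecchina~\cite{cmz} proposed to use random non-linear gates instead, because
survey propagation can then do the encoding. They found a theoretical capacity
almost equal to that of parity checks. There are $2^{2^K}$ truth tables for
each gate, and the gates could also be adapted to the graph. One may therefore
hope that a careful choice does better than a random one, and better than
parity.

The known converse results do not settle this question. The bounds of
Dimakis, Wainwright and Ramchandran~\cite{dwr} and of Kudekar and
Urbanke~\cite{ku} keep sparse codes away from Shannon's bound, but they assume
linear gates and do not match the achievable distortion. Non-linear local
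decoders are studied in~\cite{mhmp}, where the lossy results are achievability
bounds. The interpolation method~\cite{fl,pt} bounds a model by its own cavity
functional, under structural assumptions on the constraints, which are drawn
independently of the graph.

We give here three bounds which assume nothing about the truth tables. Their
proofs use several earlier ideas. Counting only local optima is a classical way
to improve a first moment bound~\cite{local}. A second moment on clusters
located a random optimum to constant precision in~\cite{dss}. Generic ranks
appear in quantum satisfiability~\cite{qsat}, and the dual distance of a code
was used to prove covering in~\cite{ns}. The main new step is a comparison,
valid on every graph, between arbitrary gates and the local minima of the
\emph{linear} system.

\medskip
\emph{The general idea.} Gate $a$ reads a set $\partial a$ of variables and
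outputs a Boolean function $f_a$ of them. The word $y\in\{0,1\}^N$ is decoded as
$f(y)=(f_1(y),\dots,f_M(y))$. We add binary vectors modulo 2, identify them with
their supports, and write $|\cdot|$ for their size. The ground state energy of a
message $x$, and its average over uniform messages, are
\[
 E_f(x)=\min_y|x+f(y)|,\qquad \bar E_f=\E_xE_f(x).
\]
Thus $\bar E_f=MD$ is the mean number of wrong bits under the best encoder.
Parity checks give $f(y)=Ay$, where $A$ is the incidence matrix of the graph,
and in this case we write $E_\oplus$ and $\bar E_\oplus$.

A non-empty set $T$ of variables is a \emph{tree} if no gate has more than two
inputs in $T$, and the gates with exactly two form the edges of a tree on $T$.
A single variable is a tree. A configuration of the parity system is a pair
$(y,z)$, where $z=x+Ay$ is the set of violated checks. We give it the weight
\[
 W(y,z)=\sum_{a=1}^M(1+2^{-a})z_a+\sum_{i=1}^N2^{-M-i}y_i .
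\]
These weights are distinct and have integer part $|z|$, so $W$ is the energy
together with a rule for breaking ties. Given a family of trees, we call $(y,z)$
\emph{stable} if $W(y+T,z+AT)>W(y,z)$ for every $T$ in the family.

\medskip\noindent
{\bf Theorem 1.} \emph{For every graph, every family of trees, every choice of
gates and every $r$,}
\[
 \#\{x:E_f(x)\le r\}\ \le\ \#\{\text{stable }(y,z):|z|\le r\}.
\]
\emph{If the graph has no cycles and all trees are used, parity checks give
equality.}
\medskip

In the other two results the graph is that of~\cite{cmz}. We fix $\alpha>1$,
take $M=\lceil\alpha N\rceil$, and let the $\partial a$ be independent uniform
sets of $K$ variables.

\medskip\noindent
{\bf Theorem 2.} \emph{For every $\alpha>1$ there are $K_0$ and $C$, depending
only on $\alpha$, such that for each $K\ge K_0$}
\[
 \limsup_{N\to\infty}\ \E\Big[\bar E_\oplus-\min_f\bar E_f\Big]\le C .
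\]
\emph{The expectation is over the graph. The minimum is over all choices of the
$M$ truth tables, made after seeing the whole graph.}
\medskip

Both energies are of order $N$. The best of all $2^{2^KM}$ decoders thus lowers
the distortion of the parity code by only $O(1/N)$.

The last result holds for all $K$, including the value $K=6$ used in the
experiments of~\cite{cmz}. Take $\mu>0$, put $c=(1-e^{-\mu})/2$, and let
$\eta_1,\eta_2,\dots$ be independent with a law $\pi$ on $[0,1]$. A
\emph{field} has a strength $\theta$ distributed as $\eta_1\cdots\eta_{K-1}$.
Given $\theta$, it is absent with probability $1-\theta$, and it asks for the
value 0 or 1 with probability $\theta/2$ each. Take a Poisson number, of mean
$\alpha K$, of independent fields, and let $n_0$ and $n_1$ count those which ask
for 0 and for 1. Define
\begin{equation}
 \Phi(\mu,\pi)=-\frac1\mu\Big\{\E\ln\E\big[e^{-\mu\min(n_0,n_1)}\,\big|\,
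 \text{strengths}\big]-\alpha(K-1)\,\E\ln(1-c\,\eta_1\cdots\eta_K)\Big\},
 \label{eq:phi}
\end{equation}
and $e_{\rm cav}=\sup_{\mu,\pi}\Phi$. When $\pi$ solves the cavity equations,
$\Phi$ is the cavity free energy of the parity code~\cite{mrz,cm}, in units
where a violated check costs 1. So $e_{\rm cav}$ is the cavity prediction for
parity checks, in variational form.

\medskip\noindent
{\bf Theorem 3.} \emph{Let $K\ge2$ and $\alpha>1$. If each $f_a$ is chosen,
possibly at random, without knowledge of the sets $\partial a'$ with $a'>a$,
then}
\[
 \liminf_{N\to\infty}\E\bar E_f/N\ge e_{\rm cav}.
\]
\emph{Suppose that the $f_a$ are drawn from a fixed law, independently of each
other and of the graph. Let $s$ be the mean number of inputs whose flip leaves
the output of such a gate unchanged, at a uniform input pattern. Then the bound
improves to $e_{\rm cav}+c_{K,\alpha}\,s$, with $c_{K,\alpha}>0$.}
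\medskip

One has $s=0$ only if the law is supported on parity and its negation. We prove
Theorem~1 first, then Theorem~2, and finally Theorem~3, which is independent of
the other two.

\medskip
\emph{Generic gates.} We attach one indeterminate to each gate and each pattern
of its inputs. Let $\xi_a(y)$ be the one that $y$ selects at gate $a$. Over the
field of rational functions in these indeterminates, consider the multilinear
polynomials
\[
 P(y,z)=\prod_{a\notin z}\big(X_a-\xi_a(y)\big),
\]
and let $V_r$ be the span of those with $|z|\le r$.

Substitute $\xi_a(y)=1-f_a(y)$. As a function on $\{0,1\}^M$, the polynomial
$P(y,z)$ becomes, up to sign, the indicator of the subcube
$\{f(y)+z':z'\subseteq z\}$. By inclusion--exclusion, these indicators span the
indicator of each $x$ with $E_f(x)\le r$. A substitution cannot increase a rank,
so for all gates at once
\begin{equation}
 \#\{x:E_f(x)\le r\}\le\dim V_r .
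 \label{eq:rank}
\end{equation}

\noindent
{\bf Lemma 1.} \emph{If $W(y+T,z+AT)<W(y,z)$ for a tree $T$, then $P(y,z)$ is a
linear combination of polynomials $P(y',z')$ of smaller weight.}
\medskip

\emph{Proof.} Divide the gates into those with two inputs in $T$ (the set $I$),
with one (the set $AT$), and with none (the set $O$). Let $P_I$ and $P_O$ be the
products of the factors of $P(y,z)$ which belong to $I$ and to $O$. For
$S\subseteq T$, let $D_S$ consist of the gates of $AT$ with an input in $S$, and
put
\[
 g(S)=W(y+S,z+D_S)-W(y,z),\qquad R_S=\prod_{a\in I}\big(X_a-\xi_a(y+S)\big).
\]
The function $g$ is additive and $g(T)<0$. Hence at least one of $g(S)$ and
$g(T\setminus S)$ is negative.

We claim that the $R_S$ with $g(S)<0$ span all multilinear polynomials in
$(X_a)_{a\in I}$. It is enough to check this after one substitution, and we use
that of parity gates. Then $R_S$ is, up to sign, the indicator of the point
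$(Ay+AS)|_I$. Now $(AS)|_I$ is the cut defined by $S$ in the tree. Every set of
edges of a tree is a cut, and $S$ and $T\setminus S$ define the same cut. All
points of $\{0,1\}^I$ therefore occur with $g(S)<0$, which proves the claim. In
particular $P_I=\sum_{g(S)<0}c_SR_S$ for some coefficients $c_S$.

Now put
\[
 Q=\prod_{a\in AT\setminus z}\big(X_a-\xi_a(y)\big)
   \prod_{a\in AT\cap z}\big(X_a-\xi_a(y+T)\big),
\]
so that
\begin{equation}
 P_OP_IQ=\sum_{g(S)<0}c_S\,P_OR_SQ .
 \label{eq:relation}
\end{equation}
On the left, each factor with $a\in AT\cap z$ is $X_a-\xi_a(y)$ plus a non-zero
constant. Expanding gives a non-zero multiple of $P(y,z)$, plus terms $P(y,z')$
with $z'\subsetneq z$. These terms have smaller weight.

On the right, fix $S$. The factor of $Q$ at a gate $a\notin z+D_S$ is exactly
$X_a-\xi_a(y+S)$, and each other factor of $Q$ is this expression plus a
constant. Also $\xi_a(y+S)=\xi_a(y)$ on $O$. So $P_OR_SQ$ is a combination of
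terms $P(y+S,z')$ with $z'\subseteq z+D_S$. Their weight is at most
$W(y,z)+g(S)<W(y,z)$. Solving (\ref{eq:relation}) for $P(y,z)$ gives the lemma.
\eop

A smaller weight never has a larger $|z|$. By induction on $W$, the stable pairs
with $|z|\le r$ therefore span $V_r$, and (\ref{eq:rank}) gives the inequality
of Theorem~1.

For the case of equality, and for later use, write
\[
 n_a(u)=|\partial a\cap u|,\qquad \ell(u)=\sum_a(n_a(u)-1)_+ .
\]

\noindent
{\bf Lemma 2.} \emph{If $\ell(u)<|u|$, then $u$ contains a tree $T$ with
$AT\subseteq Au$.}
\medskip

\emph{Proof.} In the graph formed by $u$ and its neighboring gates,
$\ell(u)-|u|$ is the number of edges minus the number of vertices. Some
component therefore has no cycle. Among its non-empty sets of variables $T$ with
$AT\subseteq Au$, which include the whole component, take a minimal one. It is
connected. If a gate had three or more inputs in $T$, removing that gate would
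leave at least three branches. The union $T'$ of two of them would satisfy
$AT'\subseteq AT$, contrary to minimality. So $T$ is a tree. \eop

On a graph without cycles, Lemma~2 applies to every $u\ne0$. If two pairs with
the same message differ by $(u,Au)$, flipping $T$ changes their weights by
opposite amounts, so they are not both stable. Each message then has exactly one
stable pair, the one of least weight. This completes the proof of Theorem~1.

Cycles do matter. Two parity checks on the same two variables have
$\bar E_\oplus=1/2$, whereas two gates which copy one variable each make no
error.

\medskip
\emph{Random graphs.} To prove Theorem~2 we shall find the energy $r_*$ at which
there is about one stable pair per message. Theorem~1 prevents any gates from
going much below $r_*$, and a second moment argument will show that parity
checks reach it. From now on the family consists of all trees with at most
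$N/K^2$ variables, which we call \emph{small}.

Put $\zeta=p/(1-p)$. We choose the following positive constants in the order
given. All depend only on $\alpha$.
\begin{enumerate}
\item $\delta<1/2$ satisfies $\alpha h(\delta)<1/(4e)$, and $L\ge8/\delta$ is an
even integer.
\item $\epsilon$ is small in terms of $p,\delta,L$. In particular
$b=(1-p-3\epsilon)/(p+\epsilon)>1$.
\item $\beta$ is small in terms of $\alpha$ and $\epsilon$.
\item $\kappa\le\epsilon$ satisfies $\zeta^{-2\kappa}\le e^\beta$. Also
$\sigma<1/2$ satisfies $b^\sigma\le e^\beta$ and
$(1+2\sigma)/(1-2\sigma)\le\sqrt b$. We put $\lambda=b^{-\sigma/2}<1$.
\item $\rho$ is small in terms of all the above.
\end{enumerate}
Then $K$ is taken large, $\gamma=\epsilon/K$, and finally $N\to\infty$. The
letter $C$ stands for constants which depend only on $\alpha$.

Let $\cC$ be the image of $A$. The \emph{mass} of a set of vectors, or of pairs
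of vectors, is its cardinality times $|\cC|2^{-M}$. A vector $z\in\{0,1\}^M$ is
\emph{light} if $|z|\le(p+\kappa)M$. It is \emph{rough} if some set $S$ of
variables with $\gamma N\le|S|\le2\gamma N$ satisfies
\begin{equation}
 H(S):=\sum_an_a(S)(1-2z_a)\le2|S|+2\ell(S).
 \label{eq:rough}
\end{equation}
A codeword is \emph{near} if it equals $Au$ for some $|u|\le\rho N$. A
\emph{far pair} is a pair $(z,z')$ of light vectors whose sum is a codeword
which is not near. A far pair is \emph{good} if neither vector is rough and
$\big||z\cap z'|-p^2M\big|\le\epsilon M$. The other far pairs are \emph{bad}.
Lastly, the moves which small trees do not account for are measured by
\[
 \Lambda=\sum_{u\in\cU}\lambda^{|Au|},\qquad
 \cU=\big\{u:\ |u|\le\rho N,\ \text{and }|u|>N/K^2\text{ or }\ell(u)\ge|u|\big\}.
\]
Since $0\in\cU$, we have $\Lambda\ge1$.

\medskip\noindent
{\bf Lemma 3.} \emph{For large $N$ one has $\E\Lambda\le3$. Moreover, the
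following hold with probability $1-o(1/N)$.}
\begin{itemize}
\item[(a)] \emph{Every $v\ne0$ with $A^{\sf T}v=0$ has $|v|\ge\delta M$.}
\item[(b)] \emph{Every set of at most $\gamma N$ variables meets at most
$2\epsilon M$ gates. No $u$ with $\rho N\le|u|\le(1-\rho)N$ has $Au=0$.}
\item[(c)] \emph{The rough light vectors have mass at most $e^{-\beta M}$, and
so do the bad pairs.}
\item[(d)] \emph{At least half of the messages have
$E_\oplus(x)\le(p+\kappa/2)M$.}
\end{itemize}

\emph{Proof.} For events of probability $o(1/N)$, and for exponentially small
expectations, we may draw the $K$ inputs of a gate independently and count $n_a$
with multiplicity. Indeed, the true ensemble is obtained by conditioning on the
absence of repeated inputs, whose probability is bounded below at fixed $K$.

In both ensembles, for a set $S$ of size $qN$, the probabilities
$P_j=\Pr(n_a(S)=j)$ obey
\begin{equation}
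 P_1\ge Kq-(Kq)^2,\qquad P_j\le(Kq)^j/j!\,.
 \label{eq:pj}
\end{equation}
Call $u$ \emph{central} if $\rho N\le|u|\le(1-\rho)N$, and put
$\omega=(1-\rho)^{K-1}$, which tends to zero as $K$ grows. With independent
inputs, a central $u$ has $\Pr(Au=w)\le2^{-M}(1+\omega)^M$ for every $w$.

(a) If $|v|=j$, then $\Pr(A^{\sf T}v=0)=\E m^{Kj}$, where $m$ is the mean of $N$
independent signs. The odd moments of $m$ vanish. The even ones decrease and
obey $\E m^n\le(n/N)^{n/2}$. For $Kj\le N/e$, the expected number of such $v$ is
thus at most $[eK(M/N)(Kj/N)^{K/2-1}]^j$. The bracket is at most $1/2$, and the
sum over these $j$ is $O(N^{1-K/2})$. The remaining $j\le\delta M$ contribute at
most $e^{Mh(\delta)+1-N/(2e)}$, which is exponentially small.

(b) A given set of at most $\gamma N$ variables meets each gate with probability
at most $\epsilon$. By Chernoff's bound, the first claim fails with probability
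at most $e^{Nh(\gamma)-\epsilon M/3}$. The second fails with probability at most
$2^{N-M}(1+\omega)^M$.

(c) Let $z,z'$ have independent Bernoulli($p$) entries, and let
$e^\tau=\zeta^{-1/2}$. For a fixed $S$, the indicator of (\ref{eq:rough}) is at
most $e^{2\tau|S|}\prod_aF_a$, where
\[
 F_a=\exp\big[-\tau n_a(S)(1-2z_a)+2\tau(n_a(S)-1)_+\big].
\]
Since $\epsilon\le Kq\le2\epsilon$, the bounds (\ref{eq:pj}) give
\[
 \E F_a\le P_0+2\sqrt{p(1-p)}\,P_1+\sum_{j\ge2}e^{3\tau j}P_j\le1-c_0\epsilon,
\]
where $c_0>0$ depends only on $p$.

Now let $u$ be central. Its density outside $S$ lies in $[\rho/2,1-\rho/2]$.
Given $n_a(S)=0$ or $n_a(S)=1$, at least $K-1$ inputs are uniform outside $S$,
so each value of $(Au)_a$ has probability at most $(1+\omega)/2$. The terms with
$j\ge2$ total $O(\epsilon^2)$. After decreasing $c_0$ we therefore also have
\[
 \E\big[F_a{\bf 1}\{(Au)_a=z_a+z'_a\}\big]\le\tfrac12(1-c_0\epsilon).
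\]
The gates are independent. Summing over $S$ costs a factor
$e^{N(h(2\gamma)+4\tau\gamma)}$, whose rate tends to zero as $K$ grows. The
condition on $|z\cap z'|$ fails with probability at most $2e^{-2\epsilon^2M}$,
independently of the graph.

A far pair has $z+z'=Au$ with $u$ central, or with $|u|>(1-\rho)N$. The second
case needs $K$ odd, since for even $K$ the complement of $u$ gives the same
codeword. In that case $(Au)_a$ is biased toward 1 and $z_a+z'_a$ toward 0, so
$\Pr(Au=z+z')\le2^{-M}$. There are at most $2^{N/2}$ such $u$. Summing over $u$,
we obtain for small $\beta$
\[
 \Pr(z\text{ is rough})\le e^{-4\beta M},\qquad
 \Pr((z,z')\text{ is bad})\le2^{N-M}e^{-4\beta M}.
\]
By (\ref{eq:shannon}), each light vector has probability at least
$2^{N-M}\zeta^{\kappa M}$. Since $|\cC|\le2^N$, both expected masses are at most
$e^{-3\beta M}$. Markov's inequality gives (c).

(d) Let $n(x)$ count the $y$ with $|x+Ay|=\lfloor pM\rfloor$. Its mean
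$m_0=2^{N-M}\binom M{\lfloor pM\rfloor}$ lies between $N^{-C}$ and 1. Split
$\E_xn^2$ according to the difference $u$ of the two words. Each $u$ contributes
at most $m_0$. The central ones together contribute at most $m_0^2(1+\omega)^M$
on average over the graph. So $\E\,\E_xn^2\le3e^{Nh(\rho)}$. By the Markov and
Cauchy--Schwarz inequalities, $\Pr_x(E_\oplus\le pM)\ge e^{-3Nh(\rho)}$ for all
but an exponentially small fraction of graphs. Changing one bit of $x$ changes
$E_\oplus$ by at most 1, so a deviation of $t$ on either side of its mean has
probability at most $e^{-2t^2/M}$. For small $\rho$ this gives
$\bar E_\oplus\le(p+\kappa/4)M$, and then (d).

It remains to bound $\E\Lambda$. Let $|u|=k=qN$. If $0<q\le K^{-2}$, we work in
the true ensemble and put $\chi=1/(K^2q)\ge1$. By (\ref{eq:pj}),
\[
 \E\big[\lambda^{(Au)_a}\chi^{(n_a(u)-1)_+}\big]\le1-(1-\lambda)Kq/2+q .
\]
Since ${\bf 1}\{\ell(u)\ge k\}\le\chi^{\ell(u)-k}$, the sets of size $k$
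contribute at most
\[
 (e/q)^k\chi^{-k}e^{k-(1-\lambda)Kk/2}
 =\big(e^2K^2e^{-(1-\lambda)K/2}\big)^k\le2^{-k}.
\]
If $K^{-2}<q\le\rho$, we use independent inputs. Then
$\Pr((Au)_a=1)\ge(1-e^{-2Kq})/2\ge\min(1,Kq)/3$, and the contribution is at most
$\exp N[h(q)-(1-\lambda)\min(1,Kq)/3]$. This is exponentially small, uniformly
in $q$: use $h(q)\le q\ln(eK^2)$ for $q\le1/K$, and $h(q)\le h(\rho)$ otherwise.
Adding the term $u=0$ gives $\E\Lambda\le2+o(1)$. \eop

\emph{Counting stable pairs.} We now fix a graph with properties (a)--(d). If
$AT\ne0$, the sign of the change in $W$ under a flip of $T$ depends only on $z$.
If $AT=0$, it depends only on $y$. The stable pairs thus form a product
$\cY\times\cZ$. The set $\cZ$ is closed under taking subsets, because removing a
violated check can only raise the cost of a flip.

Lemma~2 has two consequences. First,
\begin{equation}
 \text{if $z,z'\in\cZ$ and $z+z'$ is near, then $z+z'=Au$ for some $u\in\cU$.}
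 \label{eq:near}
\end{equation}
To see this, take the smallest $u$ with $Au=z+z'$. If $u\notin\cU$, it contains
a small tree $T$ with $AT\subseteq z+z'$, and $AT\ne0$ by minimality. Flipping
$T$ changes the first sum in $W$ by opposite amounts at $z$ and at $z'$. One of
them is then not in $\cZ$.

Second,
\begin{equation}
 |\cY|\le2\Lambda|\cC| .
 \label{eq:Y}
\end{equation}
Indeed, by (b), two words of $\cY$ with the same image are at distance below
$\rho N$ or above $(1-\rho)N$. Three words cannot all be at the larger distance
from each other. So the words of $\cY$ with a given image all lie within
$\rho N$ of one of two of them. If two of them differ by $u$ with
$|u|\le\rho N$, then $u\in\cU$. Otherwise $u$ would contain a small tree with
$AT=0$, whose flip changes their weights by opposite amounts. Finally, at most
$\Lambda$ vectors $u\in\cU$ have $Au=0$.

Next we show that stability usually survives one more violated check. Let $e_a$
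be the unit vector at gate $a$.

\medskip\noindent
{\bf Lemma 4.} \emph{If $z\in\cZ$ is not rough, then $z+e_a\in\cZ$ for all but
at most $2\epsilon M$ gates $a$.}
\medskip

\emph{Proof.} Put $\Delta(U)=|z+AU|-|z|$. This is non-negative on small trees.
Call a small tree \emph{weak} if $\Delta\le2$. If $z+e_a\notin\cZ$, then $a$
meets a weak tree. By (b), it suffices to show that the weak trees cover fewer
than $\gamma N$ variables.

Add weak trees one at a time to a set $S$, initially empty. When
$T\not\subseteq S$ is added, let $j$ count the gates which have two inputs in
$T$, not both in $S$. Comparing the contributions of each gate gives
\[
 H(T\setminus S)\le\Delta(T)-\Delta(T\cap S)+2j\le2+2j .
\]
Here $\Delta(T\cap S)\ge0$ because $T\cap S$ is a union of small trees with no
gate in common. In the same step $|S|$ grows by at least 1, and $\ell(S)$ by at
least $j$. Since $H$ is additive, (\ref{eq:rough}) holds at every step. If $|S|$
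reached $\gamma N$, it would first do so with $|S|\le\gamma N+N/K^2\le2\gamma N$,
and $z$ would be rough. \eop

Let $t_r$ be the mass of $\{z\in\cZ:|z|=r\}$. We count the inclusions between
levels $r$ and $r+1$ of $\cZ$, using Lemma~4 and (c). For $r+1\le(p+\kappa)M$
this gives
\begin{equation}
 (M-r-2\epsilon M)(t_r-e^{-\beta M})\le(r+1)\,t_{r+1}\le(M-r)\,t_r .
 \label{eq:levels}
\end{equation}
Hence $t_r\le t_{r+1}/b+e^{-\beta M}$, and by iteration
\begin{equation}
 t_{r-k}\le b^{-k}t_r+Ce^{-\beta M}\qquad(0\le k\le r\le(p+\kappa)M).
 \label{eq:growth}
\end{equation}

Define $r_*$ as the least $r$ with $t_r\ge1$. For every message the pair of
least weight is stable, so (d) gives $\sum_{r\le(p+\kappa/2)M}t_r\ge1/2$. By
(\ref{eq:growth}), $r_*$ exists and is at most $(p+\kappa/2)M+O(\ln M)$. Also
$r_*\ge pM$, because $t_r\le2^{N-M}\binom Mr$. We call the interval
$r_*\le r<r_*+L$ the \emph{window}. It lies in $[pM,(p+\kappa)M]$. On it
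$t_r\le C$, by (\ref{eq:levels}) and $t_{r_*-1}<1$.

Theorem~1 and (\ref{eq:Y}) give $\Pr_x(E_f\le r)\le2\Lambda\sum_{j\le r}t_j$.
Applying (\ref{eq:growth}) from level $r_*-1$, we find for every choice of gates
\begin{equation}
 \bar E_f\ge r_*-\sum_{r<r_*}\Pr{}_x(E_f\le r)\ge r_*-C\Lambda .
 \label{eq:lower}
\end{equation}

\emph{Parity checks.} We now prove the matching upper bound on $\bar E_\oplus$.
Let $\phi(z)=\zeta^{|z|-r_*}$ if $z\in\cZ$ and $|z|$ is in the window, and
$\phi(z)=0$ otherwise. Put
\[
 F(x)=\sum_{w\in\cC}\phi(x+w),\qquad
 J(v)=\E_xF(x)F(x+v)=|\cC|2^{-M}\!\!\sum_{z+z'+v\in\cC}\!\!\phi(z)\phi(z').
\]
Then $1\le\E_xF\le C$, and $F(x)>0$ implies $E_\oplus(x)<r_*+L$. We need to
bound the second moment $J(0)$.

A function $G$ which is invariant under shifts by $\cC$ has its Fourier
transform supported on the solutions of $A^{\sf T}v=0$. By (a),
\begin{equation}
 \frac1{2M}\sum_a\E_x\big(G(x)-G(x+e_a)\big)^2
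 =\sum_v\frac{2|v|}M\hat G(v)^2\ge2\delta\,{\rm Var}\,G .
 \label{eq:poincare}
\end{equation}
For $G=F$ the left side is $J(0)-M^{-1}\sum_aJ(e_a)$. We shall see that near
pairs contribute little to $J(0)$, and that far pairs almost cancel in this
difference.

Consider first a near codeword $w=z+z'$, with $d=|w|$ and
$k=\lfloor\sigma d\rfloor$. One of the two vectors, say $z$, contains at least
$d/2$ elements of $w$. We can delete $k$ of them in at least $(d/2-k)^k/k!$
ways, and each result lies in $\cZ$. Each result comes from at most
$(d/2+k)^k/k!$ such vectors $z$. By (\ref{eq:growth}) and the choice of
$\sigma$, the mass of these $z$ at a level $r$ of the window is at most
\[
 b^{k/2}t_{r-k}\le Cb^{-k/2}\le C\lambda^d .
\]
By (\ref{eq:near}), near codewords contribute at most $C\Lambda$ to $J(0)$. Bad
pairs contribute $o(1)$, by (c). If $\Gamma$ is the contribution of the good
pairs, we have
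\begin{equation}
 \Gamma\le J(0)\le\Gamma+C\Lambda .
 \label{eq:split}
\end{equation}

Let $\nu(r,r')$ be the part of $\Gamma$ with $|z|=r$ and $|z'|=r'$. Put
$p_0=1-p$ and $p_1=p$. In this paragraph the constants in $O(\epsilon)$ depend
only on $p$. A good pair has $(p_ip_j+O(\epsilon))M$ gates with
$(z_a,z'_a)=(i,j)$. Flip both bits at one of these gates. This preserves $z+z'$,
and by Lemma~4 both vectors stay in $\cZ$, except for at most $4\epsilon M$
choices of the gate. A good pair is reached in this way at most
$(p_{1-i}p_{1-j}+O(\epsilon))M$ times, and a bad pair at most $M$ times. Inside
the window, the flip multiplies $\phi(z)\phi(z')$ by exactly
$p_{1-i}p_{1-j}/(p_ip_j)$. Therefore, for all four choices of signs,
\[
 \nu(r\pm1,r'\pm1)\ge(1-O(\epsilon))\,\nu(r,r')-o(1)
\]
whenever all the levels lie in the window.

Since $L$ is even, the values of $r'$ can be matched in consecutive pairs. It
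follows that $\nu(r)=\sum_{r'}\nu(r,r')$ satisfies
$\nu(r\pm1)\ge(1-O(\epsilon))\nu(r)-o(1)$. As $\epsilon$ is small in terms of
$L$, each $\nu(r)$ is at least half of any other, up to $o(1)$. The two end
levels of the window thus carry at most $4\Gamma/L+o(1)\le\delta\Gamma/2+o(1)$.

Take now a good pair whose level $r=|z|$ is not an end of the window. Lemma~4
and $r\ge pM$ give
\[
 \frac1M\sum_a\phi(z+e_a)\ge
 \Big[\frac rM\,\zeta^{-1}+\Big(1-\frac rM-2\epsilon\Big)\zeta\Big]\phi(z)
 \ge(1-2\epsilon)\,\phi(z).
\]
For each $a$, the map $(z,z')\mapsto(z+e_a,z')$ sends these pairs injectively to
terms of $J(e_a)$. With $4\epsilon\le\delta$ we obtain
\[
 \frac1M\sum_aJ(e_a)\ge(1-\delta)\Gamma-o(1).
\]
Together with (\ref{eq:poincare}) and (\ref{eq:split}), this gives
\[
 2\delta\big(J(0)-(\E_xF)^2\big)\le\delta J(0)+C\Lambda .
\]
Hence $J(0)\le C\Lambda$, and by the Cauchy--Schwarz inequality
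$\Pr_x(E_\oplus<r_*+L)\ge1/(C\Lambda)$.

Finally we apply (\ref{eq:poincare}) to $G=E_\oplus$, which changes by at most 1
with each bit of $x$. It gives ${\rm Var}\,E_\oplus\le1/(4\delta)$. Chebyshev's
inequality then yields
\begin{equation}
 \bar E_\oplus\le r_*+L+C\sqrt\Lambda .
 \label{eq:upper}
\end{equation}
By (\ref{eq:lower}) and (\ref{eq:upper}), we have
$\bar E_\oplus-\min_f\bar E_f\le C\Lambda$ on graphs with properties (a)--(d).
The other graphs have probability $o(1/N)$, and on them the difference is at
most $M$. Since $\E\Lambda\le3$, Theorem~2 follows.

\medskip
\emph{The cavity bound.} We prove Theorem~3 with the interpolation scheme
of~\cite{fl,pt}, expressed through frozen variables as in rank computations for
linear systems~\cite{ckkr}. We average over the message \emph{inside} the
logarithm. The truth tables then enter through a single inequality.

Extend the sequence of gates beyond $M$, with the same law if they are drawn
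from a fixed law, and arbitrarily otherwise. For $t\in[0,1]$, keep an initial
segment of gates whose length is Poisson with mean $tM$. Add a Poisson number,
of mean $(1-t)KM$, of fields on independent uniform variables. A field costs 1
if its request is not met. With $E$ the ground state energy of this system, put
\[
 \psi(t)=\E\ln\E'e^{-\mu E}.
\]
Here $\E'$ averages over the message and the states of the fields. The outer
average is over the graph, the truth tables, and the positions and strengths of
the fields. Let $\langle\cdot\rangle$ denote $\E'$ reweighted by $e^{-\mu E}$. A
variable is \emph{frozen} if it takes the same value in all ground states.

A new gate raises $E$ by 1 if it is constant on the ground states and its
message bit disagrees with that constant. Otherwise $E$ does not change. Adding
a gate, or a field on a variable $i$, therefore changes $\psi$ by
\[
 \Delta_g=\E\ln\big(1-c\langle{\bf 1}\{\text{gate constant}\}\rangle\big),
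 \qquad
 \Delta_f=\E\ln\big(1-c\,\theta\langle{\bf 1}\{i\text{ frozen}\}\rangle\big),
\]
and $\psi'(t)=M(\Delta_g-K\Delta_f)$.

Whatever its truth table, a gate is constant when all its inputs are frozen. By
hypothesis, the inputs of the new gate are independent of the current system.
Let $Q_n$ be the fraction of variables which are frozen in each of $n$
independent samples from $\langle\cdot\rangle$, and let $m_n=\E\eta_1^n$.
Expanding the logarithms gives
\begin{align}
 &\Delta_g-K\Delta_f+(K-1)\,\E\ln(1-c\,\eta_1\cdots\eta_K)\nonumber\\
 &\qquad\le-\sum_{n\ge1}\frac{c^n}n\,
 \E\big\langle Q_n^K-Km_n^{K-1}Q_n+(K-1)m_n^K\big\rangle+O(1/N)\le O(1/N),
 \label{eq:interp}
\end{align}
because $Q\mapsto Q^K$ is convex on $[0,1]$. At $t=0$ the variables decouple,
and $\psi(0)/N$ tends to the first term in the braces of (\ref{eq:phi}). At
$t=1$, Jensen's inequality gives $\psi(1)\ge-\mu\,\E\bar E_f-O(\sqrt N)$, where
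the error comes from the Poisson number of gates. Integrating (\ref{eq:interp})
gives $\liminf\E\bar E_f/N\ge\Phi(\mu,\pi)$, which is the first claim.

For the second claim we keep the event that the gate is constant although some
input is not frozen. Since $\ln(1-u-v)\le\ln(1-u)-v$, this lowers the bound
(\ref{eq:interp}) by $c$ times the probability of that event. Suppose that no
input of the new gate meets another gate, that its $k$-th input carries no
field, and that each other input carries exactly one. These situations are
disjoint for different $k$, and each has probability
$e^{-\alpha K^2}(\alpha K(1-t))^{K-1}+o(1)$. Such fields never cost energy, so
the reweighting leaves their law unchanged. The $k$-th input is free. The others
are all frozen, at a uniform pattern, with probability $\bar\theta^{K-1}$, where
$\bar\theta=\E\theta$. Summing over $k$ and integrating over $t$, we get
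\begin{equation}
 \liminf_{N\to\infty}\frac{\E\bar E_f}N\ge\Phi(\mu,\pi)
 +\frac c\mu\,\frac\alpha K\,e^{-\alpha K^2}(\alpha K\bar\theta)^{K-1}s .
 \label{eq:strict}
\end{equation}

It remains to check that the coefficient of $s$ stays away from zero as $\Phi$
approaches its supremum. For $\eta_1\equiv1$ one has
$\Phi\ge-[\ln2+\alpha\ln(1-c)]/\mu$, which is positive at large $\mu$. So
$e_{\rm cav}>0$. For any $\pi$, the inequality $\min(n_0,n_1)\le n_0$ gives
\[
 \Phi\le-\frac{\alpha K}\mu\,\E\ln(1-c\,\theta)\le2\alpha K\bar\theta\,\frac c\mu .
\]
Since $\bar\theta\le1$ and $c/\mu\le1/2$, both quantities are bounded below in
terms of $K$ and $\alpha$ whenever $\Phi\ge e_{\rm cav}/2$. Taking the supremum
in (\ref{eq:strict}) completes the proof.

\medskip
\emph{Conclusions.} The theoretical capacity of the scheme of~\cite{cmz} is
limited by the parity code on the same graph. At fixed rate and large $K$, no
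design of the gates removes more than a bounded mean number of errors from the
whole message. At every $K\ge2$, gates drawn at random from a fixed list which
contains a non-linear gate stay strictly above the cavity energy of parity
checks. These statements concern optimal encoding of unbiased independent bits,
and they do not address the algorithmic advantage for which non-linear gates
were introduced.

We have not estimated $K_0$, and we have not shown that parity checks are
optimal at small $K$. There Theorem~3 gives their optimality, among gates drawn
independently of the graph, only where the cavity prediction for parity is
exact. For $K=3$ this is expected up to $\alpha\simeq3.07$~\cite{mpr}. At lower
rates the question remains open.

\end{document}
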